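# Exact Sample Requirements for Detecting Model Failures Without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed classifier should be retrained when a shift harms it and left alone otherwise. Nguyen et al. formalize this decision through a disagreement gap $\xi$. For a base model of error $\epsilon$ and competitors of VC dimension $d_p$, they detect gaps $\xi>2\epsilon$ from $O(d_p/(\xi-2\epsilon)^2)$ unlabeled samples. We determine the minimax sample complexity of this problem. Every positive gap is detectable, and at fixed error probabilities the optimal number of deployment samples is
$$\Theta\!\left(\frac{d_p\ln(1/\epsilon)}{\xi\,\ln(1+\xi/\epsilon)}\right).$$
We also obtain the optimal labeled sample size and the optimal dependence on both error probabilities. As $\epsilon\to0$, we find the exact trade-off between labeled and deployment data, including the leading constant. Just above this boundary one monitor has power close to one. Just below it, no monitor does appreciably better than raising alarms at random.

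## 1 Introduction

A classifier is validated on one distribution and then used on another. Labels for the second are often unavailable, so its failures must be inferred from its inputs. A useful monitor should work without deployment labels, should not revisit the training sample, and should separate harmful shifts from benign ones using little data.

Nguyen et al. [1] set out these requirements and address them through model disagreement, following [2, 3, 4]. Let $f$ be the deployed classifier and $\epsilon$ its error. Let $\mathcal H_p\subseteq\mathcal H$ contain the hypotheses that are at least as accurate as $f$. Disagreement-based post-deployment deterioration (D-PDD) occurs when some $h\in\mathcal H_p$ disagrees with $f$ more often after deployment than before. The largest such increase is $\xi$.

Write $d$ and $d_p$ for the VC dimensions of $\mathcal H$ and $\mathcal H_p$. The main guarantee of [1] (Theorem A.5) is that their monitor, Idealized D3M, has power about $1-\beta$ at level $\alpha$ once
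$$m\gtrsim\frac{d_p+\ln\frac1{\alpha\beta}}{(\xi-2\epsilon)^2},\qquad n\gtrsim\frac{d+\ln\frac1{\alpha\beta}}{\epsilon_0^2}.\tag{1}$$
Here $m$ counts deployment samples, $n$ counts labeled samples, and $\epsilon_0$ is a margin used to certify membership in $\mathcal H_p$. The bound needs $\xi>2\epsilon$. Their Theorem A.6 identifies deteriorating shifts that the monitor misses at every sample size. Our contributions are the following.

**Every gap is detectable.** We remove the condition $\xi>2\epsilon$ and the failure regime, improve both bounds in (1), and allow noisy labels (Theorem 3.1).

**Optimal rates.** Both new bounds are necessary up to universal constants, in all parameters at once (Theorem 3.2).

**An exact boundary.** For small $\epsilon$, we determine which pairs $(n,m)$ suffice up to a factor $1+o(1)$ (Theorem 3.3). For small gaps, one labeled example is worth two deployment examples.

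**Table 1.** Sample sizes for a gap $\gamma$, with $\alpha,\beta$ fixed and constants omitted.

| | Gaps covered | Deployment samples | Labeled samples | Matching lower bound |
|---|---|---|---|---|
| Idealized D3M [1] | $\gamma>2\epsilon$ | $d_p/(\gamma-2\epsilon)^2$ | $d/\epsilon_0^2$, plus calibration batches | ✗ |
| Discrepancy estimation by uniform convergence (as in [5, 9]) | all | $d_p/\gamma^2$ | $d/\epsilon_0^2+d_p/\gamma^2$ | ✗ |
| **This paper** | all | $\dfrac{d_p\ln(1/\epsilon)}{\gamma\ln(1+\gamma/\epsilon)}$ | $\epsilon\ln\frac1\epsilon\,\big(d/\epsilon_0^2+d_p/\gamma^2\big)$ | ✓ |

## 2 Background and Algorithm

### 2.1 Problem setup

Let $P$ be any distribution of labeled pairs $(X,Y)\in\mathcal X\times\{0,1\}$, and let $Q$ be a distribution on $\mathcal X$. Let $\mathcal H$ be a class of binary classifiers, taken countable to avoid measurability issues. Write $\operatorname{err}(h)=P(h(X)\ne Y)$. The base model $f\in\mathcal H$ is fixed and has error $\epsilon\in(0,1/2]$. Put
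$$\mathcal H_p=\{h\in\mathcal H:\operatorname{err}(h)\le\epsilon\},\qquad \Delta(h)=Q(h\ne f)-P(h\ne f),\qquad \xi=\sup_{h\in\mathcal H_p}\Delta(h).$$
The integers $1\le d_p\le d$ are upper bounds on the VC dimensions of $\mathcal H_p$ and $\mathcal H$.

**Definition 1.** The pair $(P,Q)$ is *non-deteriorating* if $\xi=0$. It is *$\gamma$-deteriorating with margin $\epsilon_0$* if some $h\in\mathcal H$, called a *witness*, has $\operatorname{err}(h)\le\epsilon-\epsilon_0$ and $\Delta(h)\ge\gamma$.

A *monitor* receives independent samples of size $n$ from $P$ and $m$ from $Q$, and decides whether to flag. It may be randomized and may depend on $\mathcal H$, $f$ and the numerical parameters. Its false positive rate (FPR) is the supremum of its flagging probability over non-deteriorating pairs with these parameters. Its true positive rate (TPR) is the infimum over deteriorating pairs.

For finite $n$ we take $0<\epsilon_0\le\epsilon/2$. We also allow the *oracle setting* $n=\infty$, in which the monitor is given $P$ and $\epsilon_0=0$. There a witness exists for every $\gamma<\xi$, and for $\gamma=\xi$ if the supremum is attained.

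> *For which $(n,m)$ can a monitor have FPR at most $\alpha$ and TPR at least $1-\beta$?*

The margin is implicit in [1]: their algorithm searches only hypotheses of empirical error at most $\epsilon-\epsilon_0$, so the witness must survive that restriction. Theorem 3.2 shows that no finite $n$ suffices without a margin.

Throughout, $\alpha,\beta\in(0,1/4]$ and $\gamma\in(0,1]$. Hats denote empirical quantities, and $C,c$ denote positive universal constants. We abbreviate
$$\ell=\ln\tfrac1\epsilon,\qquad L(k)=k\ell+\ln\tfrac1\alpha,\qquad L=L(d),\qquad L_p=L(d_p),$$
$$b=\ln\tfrac1\beta,\qquad r=\epsilon-\epsilon_0,\qquad w_1=\epsilon+r+\gamma .$$

### 2.2 Overview of the monitors

Both monitors keep the two stages of Idealized D3M. Calibration produces a subclass $\widehat{\mathcal H}$ and an offset $c(h)$ for each of its members.

**Algorithm 1 (centered monitor).**

1. **(Calibrate)** Let $\widehat{\mathcal H}=\{h:\widehat{\operatorname{err}}(h)\le\widehat{\operatorname{err}}(f)-\epsilon_0/2\}$. Let $c(h)$ be $\hat P(h\ne f)$ rounded down to a multiple of $\gamma/8$.
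2. **(Deploy)** Flag if $\hat Q(h\ne f)-c(h)\ge\gamma/2$ for some $h\in\widehat{\mathcal H}$.

In the oracle setting, use $P$ in place of $\hat P$.

The second monitor weights the two samples so as to attain the exact constant. Given a tolerance $\eta\in(0,1]$, define
$$J_0(v)=n[\epsilon v+r\ln(1-v)],\qquad J(\kappa)=mw_1\ln\!\Big(1+\frac\kappa m\Big)+nr\ln\!\Big(1-\frac\kappa n\Big)-\kappa\epsilon .$$
Let $v_0$ and $\kappa$ be the smallest positive solutions of $J_0(v_0)=(1+\eta/2)L$ and $J(\kappa)=(1+\eta/2)L_p$. They exist under the hypothesis of Theorem 3.3(a). Put $\sigma(x,y)=1$ if $f(x)=y$, and $\sigma(x,y)=-1$ otherwise.

**Algorithm 2 (weighted monitor).**

1. **(Calibrate)** Let $\widehat{\mathcal H}$ contain those $h$ for which
$$S_0(h):=n[\epsilon v_0+\widehat{\operatorname{err}}(h)\ln(1-v_0)]>(1+\eta/4)L.$$
Set $c(h)=\kappa\epsilon-\sum_{i:\,h(X_i)\ne Y_i}\ln\big(1-\sigma(X_i,Y_i)\kappa/n\big)$.
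2. **(Deploy)** Flag if some $h\in\widehat{\mathcal H}$ has
$$S(h):=m\,\hat Q(h\ne f)\ln(1+\kappa/m)-c(h)>(1+\eta/4)L_p.$$

In the oracle setting, take $\widehat{\mathcal H}=\mathcal H_p$ and $c(h)=\kappa P(h\ne f)$, and replace the middle term of $J$ by $-\kappa r$.

### 2.3 Algorithmic insights

**Each hypothesis has its own baseline.** Idealized D3M compares the largest disagreement under $Q$ with the largest under $P$. Different hypotheses can attain these two maxima, and one can mask the other. This causes both the $2\epsilon$ loss and the failure regime. The offsets remove the masking.

**Deployment uses only the calibration output.** In Algorithm 1 the offsets take $O(1+\epsilon/\gamma)$ values with high probability. The monitor therefore stores that many subclasses, where Idealized D3M stores one.

**In-distribution quantiles do not control false alarms.** A benign $Q$ can make the largest empirical disagreement fluctuate much more than $P$ does. Remark A.4 gives a benign shift that Idealized D3M flags with probability one. The FPR bound in Corollary A.4 of [1] thus cannot hold for every $m$, and we do not use it.

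## 3 Provable Guarantees

All proofs are in Appendix A.

### 3.1 Non-deteriorating and deteriorating shifts

**Theorem 3.1.** *For every class $\mathcal H$, Algorithm 1 has FPR at most $\alpha$ and TPR at least $1-\beta$ provided that*
$$m\ge C\left(\frac{L_p}{\gamma\ln(1+\gamma/\epsilon)}+\frac{(\epsilon+\gamma)\,b}{\gamma^2}\right)\tag{2}$$
*and, when $n$ is finite,*
$$n\ge C\epsilon\left(\frac{L+b}{\epsilon_0^2}+\frac{L_p+b}{\gamma^2}\right).\tag{3}$$

To compare with (1), use $\ell=\ln(1+\gamma/\epsilon)+\ln\frac1{\epsilon+\gamma}$ and $\ln(1+\gamma/\epsilon)\ge\gamma/(\epsilon+\gamma)$. The right side of (2) is then at most
$$C\,(\epsilon+\gamma)\ln\frac e{\epsilon+\gamma}\cdot\frac{d_p+\ln\frac1{\alpha\beta}}{\gamma^2}.$$
In the range $\gamma>2\epsilon$ covered by (1), the dependence on $1/\gamma$ drops from quadratic to nearly linear. In the same range, (3) saves a factor of order $\epsilon\ln(1/\epsilon)$ on $n$.

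**Practical insights.** Suppose that one $g\in\mathcal H$ labels the data before and after deployment, and that the true error of $f$ rises by $\gamma$. Then $g$ is a witness with margin $\epsilon/2$. So Theorem 3.1 also detects true deterioration, with no assumption on the distance between $P$ and $Q$.

### 3.2 Limits of every monitor

**Theorem 3.2.** *Let $\epsilon\le1/16$ and $\gamma\le1/8$. Suppose that (2) or (3) fails with a sufficiently small $c$ in place of $C$. Then there are a finite class $\mathcal H$ and a base model $f$ for which no monitor has FPR at most $\alpha$ and TPR at least $1-\beta$.*

*The lower bound on $m$ holds even if the monitor knows $P$ and need only flag shifts that raise the true error of $f$ by $\gamma$ under an unchanged labeling function in $\mathcal H$.*

These lower bounds allow the monitor to keep its labeled sample. Separating calibration from deployment therefore costs nothing in the minimax rate.

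### 3.3 The exact trade-off between labeled and deployment data

Let $D(s\|t)=s\ln(s/t)-s+t$, and define
$$I_1=nD(r\|\epsilon),\qquad I_2=\min_{r\le x\le r+\gamma}\big\{nD(r\|x)+mD(w_1\|\epsilon+x)\big\},\qquad R=\min\Big\{\frac{I_1}{L},\frac{I_2}{L_p}\Big\}.$$
Here $I_1$ measures the evidence that a witness belongs to $\mathcal H_p$, and $I_2$ the evidence that its disagreement has increased. In the oracle setting, $I_1=\infty$ and $I_2=mD(2\epsilon+\gamma\|2\epsilon)$.

**Theorem 3.3.** *Let $\epsilon\le1/16$, $\gamma\le1/8$ and $C(\ln\ell)/\ell\le\eta\le1$. Put*
$$\theta=\frac{C\ln(2+\gamma/\epsilon)}{\eta^2L_p}.$$

*(a) If $R\ge1+\eta$, then for every class Algorithm 2 has FPR at most $\alpha$ and TPR at least $1-\theta$.*

*(b) If $R\le1-\eta$, then there are a finite class and a base model for which every monitor with FPR at most $\alpha$ has TPR at most $\alpha+\theta$.*

Let $\epsilon\to0$, with either $\gamma\le\epsilon^{1-o(1)}$ or $d_p\to\infty$. Then $\eta$ can tend to zero slowly enough that $\theta\to0$. The best worst-case power thus jumps from $\alpha$ to $1$ at $R=1$. In the oracle setting the jump occurs at
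$$m=(1+o(1))\,\frac{d_p\ln(1/\epsilon)+\ln(1/\alpha)}{D(2\epsilon+\gamma\|2\epsilon)}.$$

**Practical implications.** When $\gamma,\epsilon_0=o(\epsilon)$, a second-order expansion of $D$ turns $R\ge1$ into the following pair of conditions, up to factors $1+o(1)$:
$$n\ge\frac{2\epsilon L}{\epsilon_0^2},\qquad \frac1n+\frac2m\le\frac{\gamma^2}{2\epsilon L_p}.$$
Labeled examples count double because, given $\epsilon$, the baseline $P(h\ne f)$ is determined by the mistakes of $h$. These have mass at most $\epsilon$, whereas the deployment disagreement can have mass $2\epsilon$ under a benign shift.

## 4 Related Work

**Performance monitoring.** The problem and the two-stage protocol are due to Nguyen et al. [1], which is the closest earlier work. Searching for accurate classifiers that disagree on test data goes back to Goldwasser et al. [4] and Detectron [2].

**Discrepancy estimation.** The centered statistic in Algorithm 1 is not new. It is a constrained form of the discrepancies in [3, 5, 6], and Zhang et al. [7] study localization to accurate hypotheses. For $\gamma=O(\epsilon)$, Theorem 3.1 also follows directly from the relative deviation bound of Li, Long and Srinivasan [12]. Our additions are the rate for all gaps, the matching lower bounds, and the joint boundary in $(n,m)$.

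**Distribution shift detection.** Chandrasekaran et al. [8] give efficient tests of localized discrepancy. Bun, Desai and Ferreira Pinto [9] test identity against a class of distinguishers. They record the $O(d/\gamma^2)$ upper bound and a lower bound $\Omega(\sqrt d/\gamma^2)$, give classes that need a number of samples nearly linear in $d$, and prove Rademacher bounds that match up to a quadratic gap. Stavropoulos [10] transfers that characterization to learning with distribution shift. Shi, Wang and Ma [11] test trade-off functions over VC classes. The identity tests in [9, 10] need only accept when there is no shift, while a monitor must accept every benign shift and must also learn $\mathcal H_p$. Their class-specific results complement our worst-case ones.

**Proof techniques.** Lemma A.2 adapts Catoni's large shadow samples [14] to two samples with signed weights, and combines them with [12] and the net theorem [15]. Tail bounds for VC classes with a sharp exponent and a polynomial prefactor appear in Talagrand [16]. Komlós, Pach and Woeginger [17] study the leading constant for nets. The products behind Algorithm 2 are betting scores as in [18]. The lower bounds use the truncated second moment method [19], applied to a planted-set problem in the spirit of [20]. Finite-field hyperplanes are a standard source of pairwise independence.

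## 5 Conclusion and Limitations

Like Idealized D3M, our monitors assume that one can store and optimize over subclasses of $\mathcal H$. We claim no bound on running time or memory, and we report no experiments. The lower bounds concern the hardest class of given dimensions, and particular classes may be easier. The leading constant is established when $\epsilon\to0$ and $\ln(2+\gamma/\epsilon)=o(L_p)$. Outside this range, and for very small $\beta$, we determine the sample sizes up to universal constants (for $\epsilon\le1/16$ and $\gamma\le1/8$).

Within these limits, the statistical cost of D-PDD monitoring is settled. The threshold $2\epsilon$ and the failure regime can both be avoided, while the margin and the factor $\ln(1/\epsilon)$ cannot.

# Appendix

## A Proofs

### A.1 Preliminary facts

Let $A_h=\{(x,y):h(x)\ne y\}$, and let $Q_f$ be the law of $(X,f(X))$ for $X\sim Q$. Then $P(A_h)=\operatorname{err}(h)$ and $Q_f(A_h)=Q(h\ne f)$. Passing from classifiers to the sets $A_h$ or $\{h\ne f\}$ preserves VC dimension. Since $h$ and $f$ disagree when exactly one of them errs,
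$$P(h\ne f)=\epsilon+\int_{A_h}\sigma\,dP\le2\epsilon\qquad(h\in\mathcal H_p).\tag{4}$$

We use the following elementary inequalities. In (5) and (6), $s,t,\delta>0$. In (7), $s$ is any real number.
$$\frac{(s-t)^2}{2\max(s,t)}\le D(s\|t)\le\frac{(s-t)^2}t,\tag{5}$$
$$\tfrac\delta2\ln(1+\delta/t)\le D(t+\delta\|t)\le\delta\ln(1+\delta/t),\tag{6}$$
$$\chi(s):=s-1+e^{-s}\ge\frac{s^2}{2+\max(s,0)}.\tag{7}$$

Let $\mathcal A$ have VC dimension at most $k\ge1$, let $\mu$ be a probability measure, and let $0<\nu,\delta\le1/2$. We use four known facts.

- **Sauer's lemma.** If $M\ge k$, then $\mathcal A$ has at most $(eM/k)^k$ traces on any set of at most $M$ points.
- **Boolean operations.** Differences and symmetric differences of members of $\mathcal A$ form classes of VC dimension $O(k)$.
- **Nets [15].** Some set of at most $Ck\nu^{-1}\ln(1/\nu)$ points meets every $A\in\mathcal A$ with $\mu(A)\ge\nu$ (see also [13, Theorem 2.12]).
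- **Relative deviations [12].** Put $\Gamma=k\ln(1/\nu)+\ln(1/\delta)$. If $a\in(0,1)$ and $N\ge C_0\Gamma/(a^2\nu)$, with $C_0$ universal, then with probability at least $1-\delta$ a sample of size $N$ satisfies $|\hat\mu(A)-\mu(A)|\le a(\hat\mu(A)+\mu(A)+\nu)$ for all $A\in\mathcal A$ (see also [13, Theorem 2.11]).

**Lemma A.1.** *For every $N\ge1$, with probability at least $1-\delta$, all $A\in\mathcal A$ satisfy*
$$|\hat\mu(A)-\mu(A)|\le C\Big(1+\frac{\mu(A)}\nu\Big)\Big(\sqrt{\frac{\nu\Gamma}N}+\frac\Gamma N\Big).$$

*Proof.* Let $\nu'=\max(\nu,4C_0\Gamma/N)$. If $\nu'>1/2$, the right side exceeds one for large $C$. Otherwise apply the last fact at scale $\nu'$ with $a=\sqrt{C_0\Gamma/(N\nu')}\le1/2$. Rearranging gives
$$|\hat\mu(A)-\mu(A)|\le2a(2\mu(A)+\nu')\le4a\nu'(1+\mu(A)/\nu).$$
Finally, $a\nu'\le C(\sqrt{\nu\Gamma/N}+\Gamma/N)$. ∎

The next lemma bounds the cost of searching a VC class. The leading term is paid once for both samples, with coefficient one.

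**Lemma A.2.** *Consider one or two independent samples $(Z_{ji})_{i\le n_j}$, drawn i.i.d. from $\mu_j$. Let $\mathcal A$ have VC dimension at most $k$, with $\mu_j(A)\le B\epsilon$ for all $A\in\mathcal A$ and all $j$. Let $u_j>-1$ be functions of constant absolute value $U_j$. Define*
$$G_j(A)=\sum_{i:\,Z_{ji}\in A}\ln(1+u_j(Z_{ji}))-n_j\int_Au_j\,d\mu_j,\qquad G=\sum_jG_j,\qquad V=\sum_j\frac{n_j\epsilon U_j^2}{1+U_j}.$$
*With probability at least $1-\alpha/3$,*
$$\sup_{A\in\mathcal A}G(A)\le L(k)+C_B\,k\ln\Big(2+\frac{L(k)+V}k\Big),$$
*where $C_B$ depends only on $B$.*

*Proof.* Put $W=2+(L(k)+V)/k$ and $\rho=W^{-2}\le1/4$. Then $\ell\le W$, $L(k)\le kW$ and $V\le kW$. Call sample $j$ *light* if $U_j\le\rho$, and *heavy* otherwise.

*Step 1: light samples.* Apply the net theorem to symmetric differences, under the average of the $\mu_j$, at scale $\rho\epsilon/2$. This gives a fixed set $\mathcal N$ of at most $CkW^3/\epsilon$ points such that
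$$A\cap\mathcal N=A'\cap\mathcal N\ \Longrightarrow\ \mu_j(A\triangle A')\le\rho\epsilon\quad\text{for every }j.$$
Choose one member of $\mathcal A$ for each trace on $\mathcal N$, and let $\bar A$ be the representative of $A$. With $\psi=1_A-1_{\bar A}$,
$$G_j(A)-G_j(\bar A)=n_j\!\int\psi\ln(1+u_j)\,d(\hat\mu_j-\mu_j)-n_j\!\int\psi\,\big(u_j-\ln(1+u_j)\big)\,d\mu_j .$$

For a light sample we have $|\ln(1+u_j)|\le2U_j$, $\,0\le u_j-\ln(1+u_j)\le U_j^2$, and $n_j\epsilon U_j^2\le2kW$. Apply Lemma A.1 to the sets $A\setminus\bar A$ and $\bar A\setminus A$, each split according to the sign of $u_j$. Take $\nu=\rho\epsilon$ and $\delta=\alpha/9$, so that $\Gamma\le CkW$. With probability at least $1-\alpha/9$, all $A$ satisfy
$$|G_j(A)-G_j(\bar A)|\le CU_j\big(\sqrt{n_j\rho\epsilon kW}+kW\big)+n_j\rho\epsilon U_j^2\le C\sqrt\rho\,kW=Ck.\tag{8}$$
For a light sample, set $\tilde G_j(A)=G_j(\bar A)$.

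*Step 2: heavy samples.* Let $K_j=\lceil(1+U_j)W\rceil$. Generate sample $j$ by drawing an i.i.d. array $(Z_{jit})_{i\le n_j,\,t\le K_j}$ from $\mu_j$, and then choosing $Z_{ji}$ uniformly from row $i$, independently across rows. The array has size
$$n_jK_j\le2W\,\frac V\epsilon\Big(\frac{1+U_j}{U_j}\Big)^2\le\frac{8kW^6}\epsilon.$$
Set
$$\tilde G_j(A)=\sum_{i:\,Z_{ji}\in A}\ln(1+u_j(Z_{ji}))-\frac1{K_j}\sum_{i,t}(u_j1_A)(Z_{jit}).$$

Let $\mathcal S$ denote all the samples $(Z_{ji})$. Given $\mathcal S$, the unchosen entries of array $j$ are i.i.d. from $\mu_j$. Hence
$$G_j(A)-\mathbb E[\tilde G_j(A)\mid\mathcal S]=\frac{n_j}{K_j}\int_Au_j\,d(\hat\mu_j-\mu_j).$$
Apply Lemma A.1 with $\nu=\epsilon$, again splitting by sign. With probability at least $1-\alpha/9$, for all $A$ this difference is at most
$$\frac{C_BU_j}{(1+U_j)W}\Big(\sqrt{n_j\epsilon L(k)}+L(k)\Big)\le\frac{C_B}W\Big(\sqrt{VL(k)}+L(k)\Big)\le2C_Bk.\tag{9}$$

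*Step 3: a single union bound.* Let $\tilde G=\sum_j\tilde G_j$, and condition on the arrays. For fixed $A$, independence and $1+s\le e^s$ show that $e^{\tilde G(A)}$ has conditional mean at most one. Moreover, $\tilde G(A)$ depends on $A$ only through its trace on the union of $\mathcal N$ and the arrays. Jensen's inequality and Sauer's lemma therefore give
$$\mathbb E\exp\Big(\sup_A\mathbb E[\tilde G(A)\mid\mathcal S]\Big)\le\mathbb E\sup_Ae^{\tilde G(A)}\le(CW^6/\epsilon)^k .$$
By Markov's inequality, $\sup_A\mathbb E[\tilde G(A)\mid\mathcal S]\le L(k)+Ck\ln W$ with probability at least $1-\alpha/9$. Adding (8) or (9) for each sample proves the lemma. ∎

### A.2 Proof of Theorem 3.1

*Calibration.* We apply Lemma A.1 twice, with $\nu=\epsilon$ and $\delta=\alpha\beta/4$.

For the sets $A_h$ with $h\in\mathcal H$, condition (3) gives
$$|\widehat{\operatorname{err}}(h)-\operatorname{err}(h)|\le(1+\operatorname{err}(h)/\epsilon)\,\epsilon_0/8.$$
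In particular $|\widehat{\operatorname{err}}(f)-\epsilon|\le\epsilon_0/4$. If $\operatorname{err}(h)>\epsilon$, then $\widehat{\operatorname{err}}(h)>\epsilon-\epsilon_0/4$. If $\operatorname{err}(h)\le r$, then $\widehat{\operatorname{err}}(h)\le\epsilon-3\epsilon_0/4$.

For the sets $\{h\ne f\}$ with $h\in\mathcal H_p$, the first term of (3) ensures $\Gamma/n\le\epsilon$. By (4), their deviations are at most $C\sqrt{\epsilon(L_p+b)/n}\le\gamma/8$.

So, with probability at least $1-\alpha\beta/2$,
$$\{h:\operatorname{err}(h)\le r\}\subseteq\widehat{\mathcal H}\subseteq\mathcal H_p,\qquad |c(h)-P(h\ne f)|\le\gamma/4\ \text{ on }\widehat{\mathcal H}.\tag{10}$$
In the oracle setting (10) always holds.

*Non-deteriorating shift.* For $h\in\mathcal H_p$, write $w=Q(h\ne f)$ and $\hat w=\hat Q(h\ne f)$. Then $w\le P(h\ne f)\le2\epsilon$. Apply Lemma A.2 to the deployment sample with the constant weight $u=\gamma/(24\epsilon)$. Since $C\ln(2+t)\le t+C'$ and $d_p\le L_p/\ln2$, with probability at least $1-\alpha/3$ every $h\in\mathcal H_p$ satisfies
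$$m[\hat w\ln(1+u)-uw]\le CL_p+\frac{m\epsilon u^2}{1+u}.$$
Using $u\le(1+u)\ln(1+u)$, we obtain
$$\hat w\le w+3\epsilon u+\frac{CL_p}{m\ln(1+u)}<w+\frac\gamma4 .$$
The last step uses (2) and $\ln(1+u)\ge\frac1{24}\ln(1+\gamma/\epsilon)$. Together with (10), this rules out a flag. The FPR is at most $\alpha/3+\alpha\beta/2\le\alpha$.

*Deteriorating shift.* Let $h$ be a witness and $p=P(h\ne f)\le2\epsilon$. Under (10), a miss requires $\hat Q(h\ne f)<p+3\gamma/4$. The count $m\hat Q(h\ne f)$ stochastically dominates $\mathrm{Bin}(m,p+\gamma)$. By Chernoff's bound and (2), this event has probability at most
$$\exp\Big(-\frac{m\gamma^2}{32(2\epsilon+\gamma)}\Big)\le\beta/2.$$
Adding the failure probability of (10) completes the proof. ∎

### A.3 Proof of Theorem 3.3(a)

The function $t\mapsto\ln(2+7t)/t$ is decreasing, and $L(k)/k\ge\ell$. So when $V\le6L(k)$ and $B$ is a universal constant, the bound in Lemma A.2 is at most
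$$\big(1+C(\ln\ell)/\ell\big)L(k)\le(1+\eta/4)L(k).\tag{11}$$
We give the proof for finite $n$. In the oracle setting, omit Step 1 and apply Lemma A.2 to the deployment sample alone. The remaining formulas hold with their limits as $n\to\infty$, with $x^*=r$ and $\kappa^*=m\gamma/(2\epsilon)$.

*Step 1: the calibrated class.* The concave function $J_0$ vanishes at zero and attains its maximum $I_1\ge(1+\eta)L$ at $\epsilon_0/\epsilon$. So $v_0$ exists and $J_0'(v_0)\ge0$. By (7),
$$\tfrac32L\ge J_0(v_0)-v_0J_0'(v_0)=nr\,\chi(\ln(1-v_0))\ge\tfrac12nr\ln^2(1-v_0).\tag{12}$$
Since $r\ge\epsilon/2$, this gives $n\epsilon v_0^2\le6L$.

We show that $\widehat{\mathcal H}\subseteq\mathcal H_p$ with probability at least $1-2\alpha/3$. Let $B\ge2$ be a large universal constant. The condition $C(\ln\ell)/\ell\le1$ ensures $B\epsilon\le1/2$. Also $n\epsilon\ge I_1\ge L$.

First consider $\operatorname{err}(h)>B\epsilon$. Lemma A.1, with $\nu=B\epsilon$ and $\delta=\alpha/3$, bounds the deviation of every such $h$ by $C\operatorname{err}(h)/\sqrt B\le\operatorname{err}(h)/2$. Then $\widehat{\operatorname{err}}(h)\ge\epsilon$, so $S_0(h)\le0$ and $h$ is excluded.

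Next consider $\epsilon<\operatorname{err}(h)\le B\epsilon$. Apply Lemma A.2 to these sets $A_h$ with weight $-v_0$. We have $S_0(h)\le G(A_h)$ and $V\le6L$. By (11), all these $h$ are excluded with probability at least $1-\alpha/3$.

A witness $h$ has $\mathbb ES_0(h)\ge J_0(v_0)=(1+\eta/2)L$. By (12), $\operatorname{Var}S_0(h)\le3L$. Chebyshev's inequality shows that it is excluded with probability at most $48/(\eta^2L)$.

*Step 2: the weight $\kappa$.* The objective defining $I_2$ is convex, with negative derivative at $r$ and positive derivative at $r+\gamma$. Its minimizer $x^*$ therefore satisfies
$$\kappa^*:=n\Big(1-\frac r{x^*}\Big)=m\Big(\frac{w_1}{\epsilon+x^*}-1\Big)\in(0,n).$$
Substitution gives $J(\kappa^*)=I_2$ and $J'(\kappa^*)=0$. Since $J$ is concave and $J(0)=0$, the weight $\kappa\le\kappa^*$ exists and $J'(\kappa)\ge0$.

Put $u=\kappa/m$ and $v=\kappa/n$. From
$$0\le J'(\kappa)=\frac{w_1}{1+u}-\frac r{1-v}-\epsilon$$
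we obtain
$$1+u\le w_1/\epsilon\le2+\gamma/\epsilon,\tag{13}$$
$$mw_1\chi(\ln(1+u))+nr\chi(\ln(1-v))=J(\kappa)-\kappa J'(\kappa)\le\tfrac32L_p.\tag{14}$$
By (13) and (5), the first term in (14) is at least $m\epsilon D(1+u\|1)\ge m\epsilon u^2/(2(1+u))$. By (7), the second is at least $n\epsilon v^2/4$. Hence
$$V:=\frac{m\epsilon u^2}{1+u}+\frac{n\epsilon v^2}{1+v}\le6L_p.$$

*Step 3: non-deteriorating shift.* Apply Lemma A.2 to $\{A_h:h\in\mathcal H_p\}$ with $B=2$. Use weight $-v\sigma$ under $P$ and weight $u$ under $Q_f$. By (4),
$$G(A_h)=S(h)-\kappa\Delta(h)\ge S(h).$$
By (11), with probability at least $1-\alpha/3$ no member of $\mathcal H_p$ crosses the threshold. With Step 1, the FPR is at most $\alpha$.

*Step 4: deteriorating shift.* Let $h$ be a witness, and put $e_\pm=P(A_h\cap\{\sigma=\pm1\})$, so that $e_++e_-\le r$. The score $S(h)$ increases with the binomial count $m\hat Q(h\ne f)$. To bound its lower tail we may thus assume that $Q(h\ne f)$ equals
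$$w:=\epsilon+e_+-e_-+\gamma\le w_1.$$
Let $\omega(s)=s-\ln(1+s)\ge0$, and note that $\omega(v)\le\omega(-v)$. Then
$$\begin{aligned}\mathbb ES(h)&=\kappa\gamma-mw\,\omega(u)-ne_+\omega(-v)-ne_-\omega(v)\\&\ge\kappa\gamma-mw_1\omega(u)-nr\,\omega(-v)=J(\kappa)=(1+\eta/2)L_p.\end{aligned}$$
By (7), (13) and (14),
$$\operatorname{Var}S(h)\le mw_1\ln^2(1+u)+nr\ln^2(1-v)\le C\ln(2+\gamma/\epsilon)L_p.$$
Chebyshev's inequality and Step 1 bound the probability of a miss by $\theta$. ∎

### A.4 The hard instances

Assume $\epsilon\le1/16$ and $\gamma\le1/8$. By Bertrand's postulate there is a prime $q$ with $1/(4\epsilon)<q\le1/(2\epsilon)$, and then $q\ge5$. Let $E_1,\dots,E_M$ be the linear hyperplanes of $\mathcal V=\mathbb F_q^{k+1}$. Their number satisfies
$$M=\frac{q^{k+1}-1}{q-1}\ge\max\{6,(4\epsilon)^{-k}\}.$$
Under the uniform law on $\mathcal V$, the hyperplanes are pairwise independent events of probability $1/q$.

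On $\mathcal X=\mathcal V\cup\{z,o\}$, define
$$f=0,\qquad g=1_{\{z\}},\qquad h_a=1_{\{z\}\cup E_a},\qquad \mathcal H=\{f,g,h_1,\dots,h_M\}.$$
This class has VC dimension at most $k$. Indeed, a shattered set of size at least two contains neither $o$ nor $z$. It is linearly independent, because a hyperplane containing some vectors contains their span. It also lies in one hyperplane, so it has at most $k$ elements.

Let $\nu_s$ be the uniform measure on $\mathcal V$ of total mass $qs$, so each hyperplane has mass $s$. Let $\nu^a_{s\to t}$ spread mass $t$ uniformly on $E_a$ and mass $qs-t$ uniformly on $\mathcal V\setminus E_a$. Under $\nu^a_{s\to t}$, every other hyperplane still has mass $s$.

In the families below, training labels are given by $g$ and all remaining mass is placed on $o$. In each family $\operatorname{err}(f)=\epsilon$, the pair $(P_0,Q_0)$ is non-deteriorating, and $(P_a,Q_a)$ is deteriorating with witness $h_a$.

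**Family I.** Take $k=d_p$ and $r\le x\le\min(\epsilon,r+\gamma)$. Set
$$P_0=\epsilon\delta_z+\nu_x,\quad P_a=\epsilon\delta_z+\nu^a_{x\to r},\quad Q_0=\nu_{\epsilon+x},\quad Q_a=\nu^a_{\epsilon+x\to w_1}.$$
Under $(P_0,Q_0)$, all $\Delta(h_a)$ vanish and $\Delta(g)<0$. Under $(P_a,Q_a)$, we have $\operatorname{err}(h_a)=r$ and $\Delta(h_a)=\gamma$. If $x=r$ then $P_a=P_0$, so that case also applies in the oracle setting.

**Family II.** Take $k=d$ and $\epsilon<x\le3\epsilon/2$. Define $P_0$ and $P_a$ by the same formulas, and let $Q_0=Q_a$ be the point mass at the zero vector. Under $P_0$ we have $\mathcal H_p=\{f,g\}$, so $\xi=0$. Under $P_a$ we have $\mathcal H_p=\{f,g,h_a\}$ and $\Delta(h_a)=1-\epsilon-r\ge\gamma$. In both cases $\mathcal H_p$ has VC dimension one.

**Family III.** Take $k=d_p$, and set $P_0=P_a=\epsilon\delta_z$, $Q_0=\nu_\epsilon$ and $Q_a=\nu^a_{\epsilon\to\epsilon+\gamma}$. Here $h_a$ agrees with all training labels. With $h_a$ as the labeling function, the true error of $f$ rises from $\epsilon$ to $\epsilon+\gamma$ under $Q_a$.

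Every replacement of $\nu_s$ by $\nu^a_{s\to t}$ above has
$$s\in[\epsilon/2,2\epsilon],\qquad (q-1)s\ge1/10,\qquad qs-t\ge3/40,$$
and a likelihood ratio in $(0,2+\gamma/\epsilon]$. Also $D(t\|s)\ge\ell(t-s)^2/4$. For $t\le s$ this follows from (5). For $t=s+\delta$ it follows from (6) and $\ln(1+\delta/s)\ge\delta\ln(1+1/s)$. By (5), the Kullback–Leibler divergences for one observation, in the two directions, therefore satisfy
$$D(t\|s)+D(qs-t\|qs-s)\le(1+40/\ell)\,D(t\|s),\tag{15}$$
$$D(s\|t)+D(qs-s\|qs-t)\le15(t-s)^2/t.\tag{16}$$

Write $\mathbb P_0$ and $\mathbb P_a$ for the laws of all the data, and $\Lambda_a=d\mathbb P_a/d\mathbb P_0$. Put $K^+=\mathrm{KL}(\mathbb P_a\|\mathbb P_0)$ and $K^-=\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. These numbers, and the law of $\Lambda_a$ under $\mathbb P_a$, do not depend on $a\ge1$.

**Lemma A.3.** *In each family, a monitor with FPR at most $\alpha$ satisfies, for every $T>0$,*
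$$\frac1M\sum_{a=1}^M\mathbb P_a(\text{flag})\le\alpha+\sqrt{\alpha T/M}+\mathbb P_1(\Lambda_1>T).$$

*Proof.* In Family II, ignore the constant deployment sample. Let $\mathcal G$ record whether each observation equals $z$, equals $o$, or lies in $\mathcal V$. Its law is the same under every hypothesis, so $\mathbb E_0[\Lambda_a\mid\mathcal G]=1$.

Under $\mathbb P_0$ and given $\mathcal G$, the observations in $\mathcal V$ are independent and uniform. The ratio $\Lambda_a$ depends on them only through membership in $E_a$. So the $\Lambda_a$ are conditionally pairwise independent. The average $\bar\Lambda=M^{-1}\sum_a\Lambda_a1\{\Lambda_a\le T\}$ thus has conditional mean at most one and conditional variance at most $T/M$.

Let $\varphi\in[0,1]$ be the probability of a flag given the data. Then $\mathbb E_0\varphi^2\le\mathbb E_0\varphi\le\alpha$. By Cauchy–Schwarz,
$$\mathbb E_0[\varphi\bar\Lambda]\le\alpha+\mathbb E_0\big[\varphi\,(\bar\Lambda-\mathbb E_0[\bar\Lambda\mid\mathcal G])\big]\le\alpha+\sqrt{\alpha T/M}.$$
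The average flagging probability exceeds $\mathbb E_0[\varphi\bar\Lambda]$ by at most $\mathbb P_1(\Lambda_1>T)$. ∎

### A.5 Proof of Theorem 3.2

Suppose that a monitor meets both error requirements on one of the families. We claim that
$$K^+\ge L(k)/40,\qquad K^-\ge b/4.\tag{17}$$

For the first bound, take $T=M/(16\alpha)>1$ in Lemma A.3. It gives $\mathbb P_1(\Lambda_1>T)\ge1/4$. The negative part of $\ln\Lambda_1$ has $\mathbb P_1$-mean at most $1/e$, so $K^+\ge\frac14\ln T-1$. Since $\ln M\ge k\ell/2$, this yields $K^+\ge L(k)/8-2$. Pinsker's inequality also gives $K^+\ge1/2$. The larger of these two bounds is at least $L(k)/40$.

For the second bound, the event of no flag has probability at least $3/4$ under $\mathbb P_0$ and at most $\beta$ under $\mathbb P_1$. Data processing gives $K^-\ge\frac34b-\ln2\ge b/4$.

We now bound $K^\pm$ using (15), (16), (5) and (6).

- In Family III, $K^+\le Cm\gamma\ln(1+\gamma/\epsilon)$ and $K^-\le15m\gamma^2/(\epsilon+\gamma)$. By (17), both terms of (2) are necessary. This also proves the last assertion of the theorem.
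- In Family II with $x=\epsilon+\epsilon_0$, we have $K^\pm\le Cn\epsilon_0^2/\epsilon$. So the first term of (3) is necessary.
- If $\gamma\ge\epsilon_0$, the first term of (3) dominates the second. Otherwise use Family I with $x=r+\gamma$. There $Q_a=Q_0$ and $K^\pm\le Cn\gamma^2/\epsilon$. So the second term of (3) is necessary. ∎

### A.6 Proof of Theorem 3.3(b)

If $I_1\le(1-\eta)L$, use Family II with $x$ so close to $\epsilon$ that $nD(r\|x)\le(1-7\eta/8)L$.

Otherwise $I_2\le(1-\eta)L_p<I_1$. For finite $n$, the minimizer $x^*$ in $I_2$ then has $nD(r\|x^*)<nD(r\|\epsilon)$, so $x^*<\epsilon$. Use Family I with $x=x^*$. In the oracle setting, use Family I with $x=r=\epsilon$.

In every case, (15) and the assumption on $\eta$ give
$$K^+\le(1-3\eta/4)L(k).$$

Let $\lambda$ be the log-likelihood ratio of one observation. Then $\lambda\le\ln(2+\gamma/\epsilon)$. Since $\mathbb E_1e^{-\lambda}=1$, we also have $\mathbb E_1\chi(\lambda)=\mathbb E_1\lambda$. Applying (7) and summing over the observations gives
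$$\operatorname{Var}_1(\ln\Lambda_1)\le\big(2+\ln(2+\gamma/\epsilon)\big)K^+.$$

Take $T=\exp((1-\eta/2)L(k))$. By Chebyshev's inequality,
$$\mathbb P_1(\Lambda_1>T)\le\frac{C\ln(2+\gamma/\epsilon)}{\eta^2L(k)}.$$
Moreover $\alpha/M\le4^ke^{-L(k)}$ and $k\ln4\le\eta L(k)/4$. Hence
$$\sqrt{\alpha T/M}\le e^{-\eta L(k)/8}\le\frac8{\eta L(k)}.$$
Since $L(k)\ge L_p$, Lemma A.3 bounds the TPR by $\alpha+\theta$. ∎

**Remark A.4 (in-distribution quantiles).** Take the class of Section A.4 over any prime $q$, now with $\epsilon=1/q$. Let $P=\epsilon\delta_z+(1-\epsilon)\delta_o$, labeled by $g$, and let $Q$ be uniform on $\mathcal V$. Every $h_a$ has zero training error and $\Delta(h_a)=0$, so $\xi=0$.

Any $m\le k$ deployment points lie in a common hyperplane, so their largest empirical disagreement equals one. On an in-distribution batch, the largest disagreement equals one only with probability $\epsilon^m$. If $\epsilon^m<\alpha$, its $(1-\alpha)$-quantile is below one. Idealized D3M, calibrated to this quantile, then always flags this non-deteriorating shift, however large $n$ is.
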